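\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\begin{center}
{\large\bf Optimal Community Detection in the Multi-Layer Stochastic Blockmodel with Unknown Layer Parameters}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A multi-layer stochastic blockmodel with $N$ nodes, $K$ communities and $M$ layers has of the order of $x=MK^2/N$ unknown parameters per node. We determine what these parameters cost for community detection, with no restriction on $M$ and no assumption that the layers are assortative or similar in density. Let $J$ be the Hellinger separation between communities, summed over layers, and let $\Delta$ bound the expected total degree of a node. For $K=O(N/\log^2N)$, consistent detection is possible if and only if $J\gg 1+x^{1/2}\min(x,\Delta)^{1/4}$ and, up to a constant factor, $J\ge\log K+\sqrt{x\log K}$. Above this threshold, for $K\le N^{1-\epsilon}$, the minimax error exponent has order $\min\{J,\,J^4/(x^2\min(x,\Delta))\}$. For sparse layers with $J\gg\log K$, the rate $e^{-(1+o(1))J}$ obtained by Paul and Chen with known layer parameters remains the minimax rate exactly when $x=o(J)$. We also weaken their condition for consistency of the maximum likelihood estimator, from $L\gg MN(\log N)^{3+\delta}$ expected edges and $K=O(N^{1/2})$ to $L\gg N\log K+MK^2$. With fewer edges that estimator can be inconsistent while ours remains consistent.

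\vspace{4mm}
\noindent KEY WORDS: Community detection; Consistency; Minimax rates; Multi-layer networks; Nuisance parameters; Stochastic blockmodel.
\end{abstract}

\section{Introduction}

Many data sets record several kinds of relations among the same entities. Each relation gives one layer of a network, and the layers often share a partition of the nodes into communities while differing in density and in pattern. The multi-layer stochastic blockmodel (MLSBM) describes such data by one partition of $N$ nodes into $K$ communities and a separate $K\times K$ probability matrix for each of $M$ layers. Every new layer therefore brings new parameters along with new edges.

Han, Xu and Airoldi (2015) studied the maximum likelihood estimator (MLE) in this model as $M$ grows. Paul and Chen (2016), referred to below as PC, let $N$, $K$ and $M$ grow together. Their Theorem 4 shows that the MLE is consistent, under a separation hypothesis, when $K=O(N^{1/2})$ and the expected number of edges is $L\gg MN(\log N)^{3+\delta}$. They also proposed a restricted model with fewer parameters. Their Theorem 6 extends the minimax rate of Zhang and Zhou (2016) to many layers. It assumes that all layers are assortative, or all disassortative, and its estimator uses known bounds on the probabilities in each layer. (We use the theorem numbers of their preprint.)

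Later work has followed two lines. The first obtains sharp error exponents for labeled, weighted and temporal networks (Yun and Proutiere 2016; Xu, Jog and Loh 2020; Avrachenkov, Dreveton and Leskel\"a 2020), for assortative layers with two communities (Chen, Liu and Ma 2022), and for general single-layer models (Liu, Wang and Yue 2026). The second allows general layers and proves consistency of least squares and spectral methods (Lei, Chen and Lynch 2020; Paul and Chen 2020; Lei and Lin 2023). For fixed $K$ and edge probabilities of order $\rho$, Lei and Lin require $M^{1/2}N\rho\gg\log^{1/2}(M+N)$. The closest result to ours is that of Lei, Zhang and Zhu (2024). They show that $MN\rho\to\infty$ suffices when $K=2$, every layer has one of two given matrices, and $\rho\gg N^{-2}$. They ask for an extension to general matrices. To our knowledge, neither the consistency threshold nor the minimax rate is known for the general MLSBM.

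We obtain both, up to constant factors in the threshold and in the exponent, and we characterize the regime in which the constant in the exponent of PC survives. The results include networks with far fewer edges than parameters. There the layer matrices cannot be estimated and the MLE can fail, yet the communities can be recovered.

Several ideas come from other problems. The exponent $\min(J,J^2/x)$ and the threshold $\log K+\sqrt{x\log K}$ have counterparts for high-dimensional Gaussian mixtures (Giraud and Verzelen 2018; Ndaoud 2022; Even, Giraud and Verzelen 2024). Our exponent is smaller, because uninformative blocks of moderate density can mask informative blocks of low density. This effect is known in two-sample testing of discrete distributions (Batu et al.\ 2013; Chan et al.\ 2014; Diakonikolas and Kane 2016) and in likelihood-free testing (Gerber and Polyanskiy 2024). We take from that literature the normalization of counts by their sum and the mixing of heavy and light cells in the lower bound. Our estimator is a tournament in the sense of Birg\'e (2006). Its tests use sample splitting and products of bets (Wasserman, Ramdas and Balakrishnan 2020; Shekhar and Ramdas 2024), and they extend the node pairing of Choi, Wolfe and Airoldi (2012). The main new step replaces pairs by groups drawn from many communities. The evidence per node then grows with the size of the group, and this gives the correct dependence on $K$.

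Section 2 defines the parameter space. Section 3 constructs the estimator and gives the consistency threshold. Section 4 treats the MLE as a baseline, Section 5 gives the minimax rates, and Section 6 discusses what remains open. The Appendix contains the proofs.

\section{Multi-layer blockmodels with unknown parameters}

We observe symmetric adjacency matrices $A^{(1)},\ldots,A^{(M)}$. Given labels $z\in[K]^N$ and symmetric matrices $\pi^{(1)},\ldots,\pi^{(M)}$, the entries
\[
A^{(m)}_{ij}\sim \mathrm{Bernoulli}(\pi^{(m)}_{z_iz_j}),\qquad i<j,\quad m\in[M],
\]
are independent. Throughout, $K\ge2$ and
\[
n=N/K,\qquad x=MK^2/N=MK/n .
\]
Fix $s>1$, and let $\cZ$ be the set of labelings whose community sizes satisfy $n/s\le N_q\le sn$. The letters $c$ and $C$ denote positive constants that depend only on $s$ and may change from line to line. We write $u\gg v$ for $u/v\to\infty$.

Let $D(\cdot\|\cdot)$ denote Kullback--Leibler divergence, and let
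\[
h(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}
\]
be the squared Hellinger distance between Bernoulli laws. For $J>0$ and $0<\Delta\le\infty$, the parameter space $\Theta$ consists of all $(z,\pi)$ with $z\in\cZ$, $0\le\pi^{(m)}_{ql}\le1/2$, and
\begin{align}
\min_{q\ne l}\sum_{m}\sum_{k}N_k\,h(\pi^{(m)}_{qk},\pi^{(m)}_{lk})&\ge J, \label{sep}\\
\max_q\sum_m\sum_kN_k\,\pi^{(m)}_{qk}&\le\Delta. \label{deg}
\end{align}
We call the two left hand sides the separation and the degree. Only sums over layers are constrained. A layer may be uninformative, may separate only some communities, or may contain zeros.

Let $d(z,z')$ be the Hamming distance minimized over permutations of the labels, and put $r=d/N$. The true labeling is $\bar z$, and the minimax risk is
\[
R^*=\inf_{\hat z}\sup_{(\bar z,\pi)\in\Theta}E\,r(\bar z,\hat z).
\]
Our results are expressed through two exponents,
\begin{equation}
\cE_0=\min\Big\{J,\frac{J^2}{x}\Big\},\qquad
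\cE=\min\Big\{\cE_0,\frac{\cE_0^2}{\min(x,\Delta)}\Big\}.
\end{equation}
When $\Delta\ge J$, the second becomes
\begin{equation}\label{three}
\cE=\min\Big\{J,\frac{J^4}{x^2\min(x,\Delta)}\Big\}=
\begin{cases}
J,& x\le J,\\
J^4/x^3,& J\le x\le\Delta,\\
J^4/(x^2\Delta),&\Delta\le x.
\end{cases}
\end{equation}
For the lower bounds we assume that, for a large enough constant $C_0$,
\begin{equation}\label{reg}
n\ge C_0\log K,\qquad 1\le J\le\min(\Delta,MN)/C_0 .
\end{equation}
The upper limit on $J$ costs only a constant factor, since $\Theta$ is empty unless $J\le\min(2\Delta,MN)$.

\section{Consistency}

\subsection{Preliminaries}

We identify labelings in $\cZ$ that differ by a permutation, and compare candidates two at a time. If $z$ is correct, nodes with the same $z$-label connect to any other node with the same probability. A rival $y$ that separates such nodes predicts otherwise. We let $y$ learn its prediction from one part of the graph and bet on it in another.

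Put $b=\lfloor n/(6s)\rfloor$. A \emph{group} for the ordered pair $(y,z)$ is a set of at least two nodes with a common $z$-label and distinct $y$-labels. A \emph{design} consists of sets $R_q,S_q\subset y^{-1}(q)$ of size $b$ for each $q\in[K]$, together with a family of groups. All these sets and groups must be pairwise disjoint. For $G\ge2$ define
\begin{equation}\label{tuning}
\begin{aligned}
\mu_G&=J\min(1,GJ/x), & \tau_G&=\min(x/G,\Delta),\\
\Psi_G&=\mu_G\min(1,\mu_G/\tau_G),\qquad & \theta_G&=\theta_*\min(1,\mu_G/\tau_G),
\end{aligned}
\end{equation}
where $\theta_*\le1/8$ is a small constant depending only on $s$. The quantities $\mu_G$ and $\tau_G$ will bound the signal and the noise of a group of size $G$. The \emph{value} of a design is the sum of $\Psi_{|\Gamma|}$ over its groups $\Gamma$. For each $(y,z)$ we fix a design of largest value. This choice does not involve the data.

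Let $U^{(m)}_{qk}$ count the edges of layer $m$ between $R_q$ and $S_k$. For a node $i$ in a group $\Gamma$, set
\[
v^{(m)}_{ik}=\frac{U^{(m)}_{y_ik}}{\sum_{i'\in\Gamma}U^{(m)}_{y_{i'}k}}-\frac1{|\Gamma|},
\]
with $v^{(m)}_{ik}=0$ if the denominator vanishes. The evidence of $y$ against $z$ is
\begin{equation}\label{F}
F(y,z)=\prod_{\Gamma}\prod_{m=1}^M\prod_{k=1}^K\prod_{j\in S_k}
\Big(1+\theta_{|\Gamma|}\sum_{i\in\Gamma}v^{(m)}_{ik}A^{(m)}_{ij}\Big).
\end{equation}
The inner sum lies in $[-1,1]$, so $F>0$. We say that $y$ \emph{beats} $z$ if $F(y,z)>F(z,y)$, and define
\begin{equation}\label{est}
\hat z\in\arg\min_{y\in\cZ}\ \max\{d(y,z): z\in\cZ,\ y\text{ does not beat }z\}.
\end{equation}
The estimator uses $K,s,J,\Delta$ and no other information about $\pi$.

\subsection{Main results}

The first theorem is a finite sample bound that holds for every number of layers.

\begin{thm}\label{upper}
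There are constants $c,C$ such that, if $n\ge C$, $\cE\ge C$ and $\cE_0\ge C\log K$, then the estimator \eqref{est} satisfies
\[
\sup_{\Theta}E\,r(\bar z,\hat z)\le e^{-c\cE}+\frac{C(\log K)^2}{n\cE^2}.
\]
The last term can be dropped if $\cE\ge C\log K$.
\end{thm}

Note that only the larger exponent $\cE_0$ has to exceed a multiple of $\log K$. The exponent $\cE$ that governs the error may grow arbitrarily slowly. The next theorem shows that each exponent is needed in its role.

\begin{thm}\label{lower}
Under \eqref{reg}, there are constants $c,C$ such that $R^*\ge ce^{-C\cE}$, and such that $R^*\ge c$ whenever $\cE_0\le c\log K$.
\end{thm}

Together these bounds locate the consistency threshold.

\begin{thm}\label{threshold}
Let $N\to\infty$ with $K=O(N/\log^2N)$, and assume \eqref{reg}. If
\begin{equation}\label{cond}
J\ge C\big(\log K+\sqrt{x\log K}\big)\qquad\text{and}\qquad
J\gg1+x^{1/2}\min(x,\Delta)^{1/4},
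\end{equation}
then $\sup_\Theta E\,r(\bar z,\hat z)\to0$. Conversely, if $R^*\to0$, then \eqref{cond} holds for large $N$ with a constant $c$ in place of $C$.
\end{thm}

\subsection{Sparse networks}

Suppose that $\Delta\asymp J$, so that the separation is a fixed fraction of the degree. The expected number of edges is then $L\asymp NJ$, and \eqref{cond} reads
\begin{equation}\label{edges}
L\gtrsim N\log K+K\sqrt{MN\log K},\qquad L\gg N+(MK^2)^{2/3}N^{1/3}.
\end{equation}
The required number of edges grows sublinearly in $M$.

For example, let $K$ be fixed, let all probabilities be at most $\rho$, and assume $\sum_m(\pi^{(m)})^2\succeq cM\rho^2I$. Since $h(p,p')\ge(p-p')^2/(8\rho)$ on $[0,\rho]$, we may take $J\asymp\Delta\asymp MN\rho$. Our estimator is then consistent when
\[
\rho\gg\max\{(MN)^{-1},\ M^{-1/3}N^{-5/3}\}.
\]
For $\rho\gg N^{-2}$ this follows from $MN\rho\to\infty$, which answers the question of Lei, Zhang and Zhu (2024). For $M\gg N$ it also covers networks in which almost all layers are empty.

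\subsection{A large number of communities}

At $K\asymp N^{1/2}$, the largest order allowed in Theorem 4 of PC, condition \eqref{edges} becomes $L\gtrsim N\log N+N\sqrt{M\log N}$ and $L\gg NM^{2/3}$. Their condition is $L\gg NM(\log N)^{3+\delta}$.

Larger $K$ is possible even if the layers have bounded average degree, so that $J\asymp\Delta\asymp M$. Provided $M\ge C\log N$ and $K=O(N/\log^2N)$, consistency then holds for all $K\le c(MN/\log N)^{1/2}$ with $K=o(M^{1/4}N^{1/2})$. By Theorem \ref{threshold}, no estimator can dispense with the last condition.

\section{Baseline procedure}

The natural baseline is the MLE $\hat z^{ML}$, which maximizes the profile log likelihood $l(A;z)=\max_\pi l(A;z,\pi)$ over $[K]^N$. As in PC, let $N_e(z)$ count the nodes whose true community is not the most frequent one in their class under $z$, with ties broken by label.

\begin{thm}\label{mle}
(i) Suppose that every true community has at least two nodes, that $\pi^{(m)}_{ql}\in[0,1]$, and that \eqref{sep} holds. With probability at least $1-K^{-N}$,
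\[
N_e(\hat z^{ML})\le\frac{32\,(2N\log K+MK^2)}{J}.
\]
(ii) Let $K=2$, let $N$ be a multiple of $4$, and let the communities have equal size. In every layer let $\pi^{(m)}_{12}=4L/(MN^2)$ and $\pi^{(m)}_{11}=\pi^{(m)}_{22}=0$. If $N\to\infty$ and $N\ll L\ll M$, then $P\{r(\bar z,\hat z^{ML})>\epsilon\}\to1$ for an absolute constant $\epsilon>0$.
\end{thm}

Part (i) contains Theorem 4 of PC. Indeed, with $\bar p=(p+p')/2$, bounding $D$ by the $\chi^2$ divergence gives $D(p\|\bar p)+D(p'\|\bar p)\le4h(p,p')$. Their hypotheses on separation and class sizes therefore imply \eqref{sep} with $J\gtrsim L/N$. Under these two hypotheses alone, the MLE is consistent as soon as
\[
L\gg N\log K+MK^2 .
\]
For $M=1$, the complexity $N\log K+K^2$ is familiar from Gao, Lu and Zhou (2015).

Part (ii) is an inconsistency of the kind found by Neyman and Scott (1948), and it shows that the dependence on $M$ in part (i) cannot be improved. In the same example we may take $J=\Delta=2L/N$, so that $\cE=L^3/(2NM^2)$. Hence $\hat z$ is consistent, and the MLE is not, throughout the range $M^{2/3}N^{1/3}\ll L\ll M$.

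We make no comparison with Theorem 5 of PC on the restricted MLE. As printed in the preprint, its upper bounds on the edge probabilities conflict with its lower bounds on $L$. For instance, its first set of conditions forces $L=O(MN\log N)$ and requires $L\gg MN(\log N)^{3+\delta}$.

\section{Minimax rates and sharp thresholds}

Above the consistency threshold, all three regimes in \eqref{three} occur in the minimax rate.

\begin{thm}\label{rate}
Assume \eqref{reg}, $\cE\to\infty$ and $\cE_0\ge C\log K$. If $K\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, or if $\cE\ge C\log K$, then as $N\to\infty$,
\[
-\log R^*\asymp\min\Big\{J,\ \frac{J^4}{x^2\min(x,\Delta)}\Big\}.
\]
\end{thm}

The last theorem identifies the leading constant when there are few parameters, and shows exactly when that constant is lost.

\begin{thm}\label{sharp}
Suppose that $n\to\infty$ and $J\gg\log K$.

(i) If $x=o(J)$, then $R^*\le\exp\{-(1+o(1))J\}$.

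(ii) Assume also that $M\ge2$, $J=o(Mn)$ and $\Delta\ge C_0J$. Then
\[
R^*=\exp\{-(1+o(1))J\}\qquad\text{if and only if}\qquad MK^2=o(NJ).
\]
\end{thm}

To compare with Theorem 6 of PC, suppose that in layer $m$ the probabilities are at least $a^{(m)}/N$ within communities and at most $b^{(m)}/N<a^{(m)}/N$ between them. Let $I^{(m)}$ be the R\'enyi divergence of order $1/2$ between these two Bernoulli laws, with $\max_mI^{(m)}\to0$. The separation of communities $q$ and $l$ is then at least $(N_q+N_l)\sum_m(1-e^{-I^{(m)}/2})$. We may therefore take
\[
J\sim\frac{N\sum_mI^{(m)}}{2}\quad(K=2),\qquad J\sim\frac{N\sum_mI^{(m)}}{sK}\quad(K\ge3),
\]
which are the exponents of PC. Thus, when $MK^2=o(NJ)$, their rate is attained without knowledge of the $a^{(m)}$ and $b^{(m)}$, for every fixed $s>1$, and over a class that allows arbitrary patterns in each layer. When this condition fails, no estimator attains their rate over that class.

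\section{Discussion}

The unknown layer parameters act on the minimax risk through the ratio $x/J$. If it tends to zero, they do not affect the leading term of the exponent. If it is large, they divide the exponent by a factor between $(x/J)^2$ and $(x/J)^3$, depending on the degree.

Several questions remain. We have not found the leading constant of the exponent for $x\gtrsim J$, or the best constant in the first part of \eqref{cond}. For $K=N^{1-o(1)}$, Theorem \ref{rate} gives the rate only when $\cE\ge C\log K$. The estimator takes $J$ and $\Delta$ as inputs and, like the MLE, searches over exponentially many labelings. The low-degree bound of Lei, Zhang and Zhu (2024) suggests that polynomial time methods cannot reach the threshold in general.

\bigskip
\begin{center}APPENDIX A\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Proofs of consistency results}

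Besides textbook inequalities, we use two published results.

\emph{Bernstein's inequality in Euclidean space} (a consequence of Pinelis 1994, Theorem 3.4). If $S$ is a sum of independent centered vectors of norm at most $B$, and $E\|S\|^2\le V$, then $P(\|S\|\ge y)\le2\exp\{-y^2/(2V+2By/3)\}$.

\emph{The generalized H\"older inequality} (Finner 1992). Let $f_j\ge0$ be functions of a family of independent random elements, each of which enters at most $p$ of the functions, where $p\ge1$. Then $E\prod_jf_j\le\prod_j(Ef_j^p)^{1/p}$.

\subsection*{Proof of Theorem \ref{upper}}

We need four lemmas. The first concerns one group, one layer and one target community.

\begin{lem}\label{cell}
Let $U_g\sim\mathrm{Binomial}(\nu,a_g/\nu)$, $g\in[G]$, be independent, with sum $T$. Put $v_g=U_g/T-1/G$, with $v=0$ if $T=0$. Define $a=\sum_ga_g$, $\delta_g=a_g-a/G$, $\sigma=\|\delta\|^2/(1+a)$, and
\[
Z=\sum_ga_gv_g-2\theta\Big\{\sum_ga_gv_g^2+\frac1\nu\Big(\sum_ga_gv_g\Big)^2\Big\}.
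\]
There are constants $\theta_0\in(0,1/8]$ and $C$ such that, for $0<\theta\le\theta_0$ and $1\le\kappa\le12s^2$,
\[
\log Ee^{-\kappa\theta Z}\le-\theta\sigma/4+C\theta^2\min(1,a)/G .
\]
\end{lem}

\begin{proof}
We may assume $a>0$. Let $v^0=\delta/(1+a)$ and $Q=(1+a)\|v-v^0\|^2$.

\emph{Step 1: $Q$ is sub-exponential.} Put $w_g=v_g+1/G$ and $\xi=v-\delta/a$, so that $\xi_g=w_g-a_g/a$. As $\xi$ is a difference of probability vectors, $\|\xi\|^2\le2$. The identity
\[
a\xi_g=(U_g-a_g)-w_g(T-a)
\]
holds whether or not $T=0$. Hence $a\|\xi\|\le\sqrt2\|S\|$, where $S=(U_1-a_1,\ldots,U_G-a_G,T-a)$. Bernstein's inequality with $B=\sqrt2$ and $V=2a$ gives, for $0<t\le2a$,
\[
P(a\|\xi\|^2\ge t)\le P\big(\|S\|\ge\sqrt{at/2}\big)\le2e^{-t/10}.
\]
For $t>2a$ the left side is zero. Since $\|\delta\|\le a$, we have $\|\delta/a-v^0\|\le1/(1+a)$, and so $Q\le2a\|\xi\|^2+6$. It follows that $Ee^{cQ}\le2$ for an absolute constant $c$. By Jensen's inequality,
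\begin{equation}\label{Qmgf}
\log Ee^{tQ}\le Ct\qquad(0\le t\le c).
\end{equation}

\emph{Step 2: the signal.} Let $f(u)=u-2\theta u^2$, so that $1/2\le f'\le3/2$ on $[-1,1]$. Put
\[
Y=\sum_g\delta_gf(v_g)=\frac1G\sum_{g<g'}(a_g-a_{g'})\{f(v_g)-f(v_{g'})\}.
\]
Suppose $a_g\ge a_{g'}$. An outcome with $U_g>U_{g'}$ is at least as likely as the outcome obtained by exchanging these two counts, and the exchange swaps $v_g$ and $v_{g'}$. Pairing such outcomes gives $E\{f(v_g)-f(v_{g'})\}\ge\frac12E(v_g-v_{g'})$.

Now write $U_g-U_{g'}$ as a sum of $\nu$ differences of Bernoulli trials. Such a difference is nonzero only when exactly one of its two trials succeeds. If $T^-$ is the total count without these two trials, then
\[
E(v_g-v_{g'})=(a_g-a_{g'})E\frac1{1+T^-}\ge\frac{a_g-a_{g'}}{1+a}.
\]
Hence $EY\ge\sigma/2$. Moreover, $|Y-\sum_g\delta_gf(v^0_g)|\le\frac32\sqrt{\sigma Q}$. By Step 1, $Y-EY$ is therefore sub-Gaussian with variance proxy $C\sigma$, and
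\begin{equation}\label{Ymgf}
\log Ee^{-tY}\le-t\sigma/2+Ct^2\sigma\qquad(t\ge0).
\end{equation}

\emph{Step 3: the noise.} Since $\sum_gv_g=0$,
\[
Z=Y-2\theta\big\{(a/G)\|v\|^2+\langle\delta,v\rangle^2/\nu\big\}.
\]
Because $a_g\le\nu$, we have $\|\delta\|^2/\nu\le\min(a,\|\delta\|^2)\le(1+a)\min(1,\sigma)$. Put $\beta=\min(1,a)/G+\min(1,\sigma)\le2$. The expression in braces is at most $\beta(1+a)\|v\|^2\le2\beta(\sigma+Q)$. Thus $Z\ge Y-8\theta\sigma-4\theta\beta Q$. For small $\theta$, the Cauchy--Schwarz inequality with \eqref{Qmgf} and \eqref{Ymgf} yields
\[
\log Ee^{-\kappa\theta Z}\le-\kappa\theta\sigma/2+C\theta^2(\sigma+\beta).
\]
The lemma follows on taking $\theta_0$ small enough.
\end{proof}

Within each class of $z$, rank the $K$ true communities by decreasing number of members in that class, breaking ties by label. Let $t_i$ be the rank of $\bar z_i$ in the class of $i$, so that $N_e(z)=|\{i:t_i\ge2\}|$. Define
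\[
\phi(1)=0,\qquad \phi(t)=\min(\cE_0,t\cE)\quad(t\ge2),\qquad W(z)=\sum_i\phi(t_i).
\]
Let $\omega_q$ be the number of classes of $z$ in which community $q$ has rank one. If $\omega_q=0$, all members of $q$ count towards $N_e(z)$. Since $\sum_q\omega_q=K$,
\begin{equation}\label{excess}
\sum_q(\omega_q-1)_+=|\{q:\omega_q=0\}|\le sN_e(z)/n .
\end{equation}
Label each class of $z\in\cZ$ by its community of rank one. To make this labeling a permutation, we change the labels of $\sum_q(\omega_q-1)_+$ classes, each with at most $sn$ nodes. Therefore
\begin{equation}\label{dW}
d(\bar z,z)\le(1+s^2)N_e(z)\le(1+s^2)W(z)/\cE .
\end{equation}

We also split each class of $z$ into \emph{columns}, by repeatedly removing one node from every true community still represented in it. The nodes of a column of size $G$ have ranks $1,\ldots,G$.

\begin{lem}\label{design}
The design chosen for $(\bar z,z)$ has value at least $W(z)/54$.
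\end{lem}

\begin{proof}
We first show that any group of size $G$ contains disjoint groups of total value at least $G\phi(G)/8$. Let $G_*=\max(2,\lfloor x/J\rfloor)$. If $x<2J$, then $G_*=2$ and $\Psi_2=J\ge\cE_0$. If $x\ge2J$ and $2\le G\le G_*$, then $\mu_G=G\cE_0$ and $\tau_G\le\min(x,\Delta)$, so $\Psi_G\ge G\phi(G)$. In this case we also have $\mu_{G_*}/\tau_{G_*}\ge(G_*J/x)^2\ge1/4$. Thus $\Psi_{G_*}\ge G_*\cE_0/4$ in both cases. We keep a group of size $G<G_*$ whole. From a larger one we take $\lfloor G/G_*\rfloor\ge G/(2G_*)$ groups of size $G_*$. This proves the claim.

Every true community has at least $6b$ nodes, so there are three mutually disjoint choices of $\bigcup_q(R_q\cup S_q)$. For each choice, delete these nodes from the columns, and apply the claim to each column that retains at least two nodes. This gives three designs. A column of size $G\ge2$ retains at least $\lceil2G/3\rceil\ge2$ nodes under one of the choices, and there it contributes at least $(4/9)G\phi(G)/8$. Its contribution to $W(z)$ is at most $G\phi(G)$. The three values therefore sum to at least $W(z)/18$.
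\end{proof}

\begin{lem}\label{pair}
If $n\ge6s$ and $\theta_*$ is small enough, there is a constant $c_0$ such that
\[
P(\bar z\text{ does not beat }z)\le e^{-3c_0W(z)}\qquad\text{for all }z\in\cZ.
\]
\end{lem}

\begin{proof}
The factors in \eqref{F} use disjoint sets of entries $A^{(m)}_{ij}$, none of which enters the counts $U$. They are therefore independent given $U$. In $F(z,\bar z)$, the nodes of each group share a true community and their weights sum to zero. Each factor has conditional mean one, so $EF(z,\bar z)=1$.

Next consider $F(\bar z,z)$. Fix a group $\Gamma$ with true labels $q_1,\ldots,q_G$, and a pair $(m,k)$. The counts $U^{(m)}_{q_gk}$ are as in Lemma \ref{cell}, with $\nu=b^2$ and $a_g=b^2\pi^{(m)}_{q_gk}$. Denote the quantities of that lemma, with $\theta=\theta_G$, by $Z_{\Gamma mk}$, $\sigma_{\Gamma mk}$ and $a_{\Gamma mk}$. We have $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$. So the reciprocal of each of the $b$ corresponding factors has conditional mean at most $1-\theta_GZ_{\Gamma mk}/b^2$, and
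\[
E\{F(\bar z,z)^{-1}\mid U\}\le\prod_\Gamma\exp\Big(-\frac{\theta_{|\Gamma|}}{b}\sum_{m,k}Z_{\Gamma mk}\Big).
\]
The counts $U^{(m)}_{qk}$ are independent over all triples $(q,k,m)$, and each is used by at most $N_q\le sn$ groups. Apply the generalized H\"older inequality with $p=sn$, and then Lemma \ref{cell} with $\kappa=sn/b\le12s^2$. This gives
\begin{equation}\label{holder}
\log EF(\bar z,z)^{-1}\le\sum_\Gamma\frac1{sn}\sum_{m,k}
\Big\{-\frac{\theta_{|\Gamma|}\sigma_{\Gamma mk}}4+C\theta_{|\Gamma|}^2\frac{\min(1,a_{\Gamma mk})}{|\Gamma|}\Big\}.
\end{equation}

We bound the two sums for a fixed group of size $G$. By \eqref{deg} and $b\le N_k$, we have $\sum_{m,k}a_{\Gamma mk}\le Gb\Delta$. There are $MK=nx$ terms, so
\[
\frac1n\sum_{m,k}\frac{\min(1,a_{\Gamma mk})}{G}\le\tau_G .
\]
For the signal, let $H=\sum_g(\sqrt{a_g}-\sqrt{a/G})^2$ for each $(m,k)$. Then $\|\delta\|^2\ge aH/G$ and $H\le2a$, whence $\sigma\ge H^2/\{G(2+H)\}$. Also $H\ge G^{-1}\sum_{g<g'}(\sqrt{a_g}-\sqrt{a_{g'}})^2$. For $p,p'\le1/2$ we have $h(p,p')\le(\sqrt p-\sqrt{p'})^2$. By \eqref{sep}, the average $\bar H$ of $H$ over $(m,k)$ thus satisfies
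\[
\bar H\ge\frac1{nx}\cdot\frac{G-1}2\cdot\frac{b^2J}{sn}\ge\frac{cGJ}{x}.
\]
The function $H^2/(2+H)$ is increasing and convex, so
\[
\frac1n\sum_{m,k}\sigma_{\Gamma mk}\ge\frac xG\cdot\frac{\bar H^2}{2+\bar H}\ge c\mu_G .
\]
Since $\theta_G\tau_G\le\theta_*\mu_G$, a small enough $\theta_*$ makes the contribution of the group to \eqref{holder} at most $-c\Psi_G$. Lemma \ref{design} gives $EF(\bar z,z)^{-1}\le e^{-cW(z)}$. Finally, the Markov and Cauchy--Schwarz inequalities give
\[
P\{F(z,\bar z)\ge F(\bar z,z)\}\le\{EF(z,\bar z)\,EF(\bar z,z)^{-1}\}^{1/2}\le e^{-cW(z)/2}.\qedhere
\]
\end{proof}

The next lemma applies to \eqref{est} for any relation under which two candidates cannot beat each other. Call $z$ \emph{unbeaten} if $\bar z$ does not beat it. In particular, $\bar z$ is unbeaten.

\begin{lem}\label{tournament}
We have $d(\bar z,\hat z)\le\max\{d(\bar z,z):z\text{ unbeaten}\}$. Suppose that each $z$ with $d(\bar z,z)\le d_1$ is unbeaten with probability at most $e^{-\gamma d(\bar z,z)}$. Then the largest distance from $\bar z$ to an unbeaten $z$ in this range has mean at most $8NKe^{-\gamma}$.
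\end{lem}

\begin{proof}
The first claim is clear if $\hat z$ is unbeaten. Otherwise $\hat z$ does not beat $\bar z$. Then $d(\bar z,\hat z)$ is at most the criterion in \eqref{est} at $\hat z$, which is at most the criterion at $\bar z$.

There are at most $(NK)^d/d!$ candidates at distance $d$. With $u=NKe^{-\gamma}$, the probability that one of them is unbeaten is at most $u^d/d!\le(eu/d)^d$. If $u\le1$, the mean in question is at most $\sum_dd\,u^d/d!\le eu$. If $u>1$, it is at most $2eu+\sum_dd\,2^{-d}\le8u$.
\end{proof}

We now prove the theorem. By \eqref{dW} and Lemmas \ref{pair} and \ref{tournament}, $E\,r(\bar z,\hat z)\le8Ke^{-c\cE}$. This gives the result, without the second term, when $\cE\ge C_2\log K$ for a large constant $C_2$.

Suppose then that $\cE<C_2\log K$. By hypothesis we may assume $c_0\cE\ge2s^2$ and $c_0\cE_0\ge2\log K$. Let $t_0=\lceil2\log K/(c_0\cE)\rceil$, so that $t_0\le K$ and $t_0\le C\log K/\cE$. The \emph{table} of $z$ lists, for $l\in[K]$ and $t\le t_0$, the true community $\lambda(l,t)$ of rank $t$ in class $l$. There are at most $K^{Kt_0}$ tables, and a table determines the $\omega_q$. For a fixed table put
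\[
u(q,l)=\frac{1\{\lambda(l,1)=q\}}{\max(1,\omega_q)}+\sum_{t=2}^{t_0}1\{\lambda(l,t)=q\}e^{-c_0\phi(t)}+e^{-c_0\phi(t_0+1)}.
\]
If $z$ has this table, then by \eqref{excess},
\[
\prod_iu(\bar z_i,z_i)\ge e^{-c_0W(z)}\prod_q\max(1,\omega_q)^{-N_q}\ge e^{-c_0W(z)-s^2N_e(z)}\ge e^{-2c_0W(z)}.
\]
On the other hand, the sum of the left side over all $z\in[K]^N$ is
\[
\prod_i\sum_lu(\bar z_i,l)\le\exp\Big\{sN\sum_{t=2}^{t_0}e^{-c_0\phi(t)}+NKe^{-c_0\phi(t_0+1)}\Big\}\le\exp\big(3sNe^{-c_0\cE/2}\big).
\]
The last step uses $c_0\phi(t_0+1)\ge2\log K$ and
\[
\sum_{t=2}^{t_0}e^{-c_0\phi(t)}\le\sum_{t\ge2}e^{-c_0t\cE}+Ke^{-c_0\cE_0}\le2e^{-c_0\cE/2}.
\]
Let $W^*$ be the largest $W(z)$ over unbeaten $z$. Jensen's inequality and Lemma \ref{pair} give
\[
c_0EW^*\le\log Ee^{c_0W^*}\le\log\sum_{z}e^{-2c_0W(z)}\le Kt_0\log K+3sNe^{-c_0\cE/2}.
\]
By Lemma \ref{tournament} and \eqref{dW}, $r(\bar z,\hat z)\le(1+s^2)W^*/(N\cE)$. The theorem follows. \qed

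\subsection*{Proof of Theorem \ref{lower}}

We draw $\pi$ at random and bound the information about one label when all other labels are known. The following lemma handles the resulting mixtures.

\begin{lem}\label{mix}
Let $\cI_1\subset\cI$ be finite sets, and let $0<\rho\le\rho_1\le1/2$. Let $p,p'$ be random vectors in $[0,\rho]^{\cI}$ that have the same mean, and whose restrictions to $\cI\setminus\cI_1$ have the same law. Let $P,P'$ be the corresponding mixtures of product Bernoulli laws, and let $P_*=\mathrm{Bernoulli}(\rho_1)^{\otimes\cI}$. Then
\[
\sum_y\frac{\{P(y)-P'(y)\}^2}{P_*(y)}\le64\,|\cI_1|\,|\cI|\,\frac{\rho^4}{\rho_1^2}\,e^{8\rho_1|\cI|}.
\]
\end{lem}

\begin{proof}
By Parseval's identity in $L^2(P_*)$, the left side equals $\sum_{S\subset\cI}\alpha_S^2\{\rho_1(1-\rho_1)\}^{-|S|}$, where
\[
\alpha_S=E\prod_{e\in S}(p_e-\rho_1)-E\prod_{e\in S}(p'_e-\rho_1).
\]
This vanishes unless $|S|\ge2$ and $S$ meets $\cI_1$. When the products are expanded, the terms of degree zero and one cancel, so $|\alpha_S|\le(2\rho_1)^{|S|}(\rho/\rho_1)^2$. The term indexed by $S$ is thus at most $(8\rho_1)^{|S|}(\rho/\rho_1)^4$. The sum of $(8\rho_1)^{|S|}$ over the relevant sets is at most $|\cI_1||\cI|(8\rho_1)^2(1+8\rho_1)^{|\cI|}$.
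\end{proof}

Divide the labels into \emph{couples} $\{1,2\},\{3,4\},\ldots$, where the last couple is a singleton if $K$ is odd. Given a prior on $\pi$, let $P_z$ be the marginal law of $A$ under labels $z$.

\begin{lem}\label{priors}
There is a constant $C_1\ge1$ such that the following priors on matrices with entries in $[0,1/2]$ exist whenever $n\ge2$ and $2C_1J\le MN$.

(a) Under the first prior, outside an event of probability $K^2e^{-cnJ}$, the separation is at least $J$ and the degree is at most $C_1J$ for all $z\in\cZ$. Moreover, $D(P_z\|P_{z'})\le C\cE_0$ whenever $z,z'\in\cZ$ differ at one node.

(b) Suppose also that $\Delta\ge2C_1J$. Under the second prior, outside an event of probability $2K^2e^{-cnJ}$, we have $(z,\pi)\in\Theta$ for all $z\in\cZ$. Moreover, $D(P_z\|P_{z'})\le C\cE$ whenever $z,z'\in\cZ$ differ at one node and its two labels form a couple.
\end{lem}

\begin{proof}
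Put $\rho=C_1J/(MN)$, so that $\rho n^2=C_1J/x$.

\emph{The case $x\ge C_1J$.} For (a), draw the $\pi^{(m)}_{qk}$, $q\le k$, independently and uniformly from $\{\rho/2,\rho\}$. For (b), start from the same draw. A \emph{cell} is a layer together with an unordered pair of couples, possibly equal. Independently for each cell, with probability
\[
\varphi=\min(1,\Delta/x)/(8s),
\]
overwrite all its entries by $n^{-2}$.

We check the separation for any $0\le\varphi\le1/4$, which covers both priors. Fix $q\ne l$. Choose one label $k$ from each couple, omitting the couple of $l$ if it does not contain $q$. At least $K/4$ labels are chosen. Consider the event that $\pi^{(m)}_{qk}$ and $\pi^{(m)}_{lk}$ differ and that neither is overwritten. It has probability at least $1/4$. For different $(m,k)$ these events involve different cells, so they are independent. By Chernoff's bound, at least $MK/32$ of them occur for every $q\ne l$, outside an event of probability $K^2e^{-cMK}\le K^2e^{-cnJ}$. Since $h(\rho/2,\rho)\ge\rho/24$, the separation is then at least $C_1J/(768s)$, which exceeds $J$ for large $C_1$.

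Under (a) the degree is at most $MN\rho=C_1J$. Under (b), outside an event of probability $Ke^{-MK\varphi/3}\le Ke^{-cnJ}$, each couple belongs to at most $2MK\varphi$ overwritten cells. Each such cell adds at most $2s/n$ to the degree. The degree is then at most $C_1J+4sx\varphi\le\Delta$.

Let $z,z'$ differ at node $i$ as in (b). They assign the same set $\cI$ of node pairs to a given cell, and $|\cI|\le4s^2n^2$. The pairs containing $i$ form a set $\cI_1$ with $|\cI_1|\le2sn$. The cells are independent, and $\cI_1$ is nonempty for at most $MK$ of them. In such a cell the two laws are $\varphi P_*+(1-\varphi)P$ and $\varphi P_*+(1-\varphi)P'$, with $P,P',P_*$ as in Lemma \ref{mix} and $\rho_1=n^{-2}$. Bounding $D$ by $\chi^2$ in each cell gives
\[
D(P_z\|P_{z'})\le\frac{CMKn^7\rho^4}{\varphi}=\frac{Cx(\rho n^2)^4}{\varphi}\le\frac{CJ^4}{x^2\min(x,\Delta)}=C\cE .
\]
For (a), form cells from the partition of the labels into $\{z_i,z'_i\}$ and singletons. A cell has at most three free entries, so both its laws are at least $P_*/8$, where now $\rho_1=\rho$. Lemma \ref{mix} gives $D(P_z\|P_{z'})\le CMKn^3\rho^2\le CJ^2/x=C\cE_0$.

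\emph{The case $x<C_1J$.} Here $\cE_0\asymp\cE\asymp J$. There is a symmetric binary $K\times K$ matrix $B$ any two rows of which differ in at least $c_1K$ places, where $c_1$ is an absolute constant. For large $K$ this follows from the Chernoff bound above with one layer and $\varphi=0$. For bounded $K$ we take the identity. For both priors put $\pi^{(m)}_{qk}=\rho(1+B_{qk})/2$. The separation is at least $c_1C_1J/(24s)\ge J$ for large $C_1$, and the degree is at most $C_1J$. Changing one label affects at most $MN$ entries of $A$, each with divergence at most $\rho$. Hence $D(P_z\|P_{z'})\le C_1J$.
\end{proof}

We next apply Assouad's reduction. Start from communities of size $\lfloor n\rfloor$ or $\lceil n\rceil$. In each community that belongs to a couple of size two, declare $f\ge1$ nodes free. Each free node receives an independent uniform label from its couple. Suppose that $3f\le\lfloor n\rfloor$ and that all resulting labelings lie in $\cZ$.

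On this family, $d$ equals the Hamming distance. Indeed, a permutation that moves $k$ labels creates at least $k(\lfloor n\rfloor-f)$ mismatches and removes at most $2fk$. Any estimator can be projected onto the family, which at most doubles its loss. There are at least $2Kf/3$ free nodes. Testing the label of each with all other labels revealed gives
\begin{equation}\label{assouad}
R^*\ge\frac f{6n}\min_{z,z'}\sum_A\min\{P_z(A),P_{z'}(A)\}-p_{\rm bad}.
\end{equation}
Here $z,z'$ range over members of the family that differ at one node, and $p_{\rm bad}$ is the prior probability that $(z,\pi)\notin\Theta$. By the Bretagnolle--Huber inequality, the sum over $A$ is at least $\frac12e^{-D(P_z\|P_{z'})}$.

Take prior (b) and $f=\lfloor cn\rfloor$. Then $R^*\ge ce^{-C\cE}-2K^2e^{-cnJ}$. Since $J\ge\max(1,\cE)$ and $n\ge C_0\log K$, the second term is at most half the first when $C_0$ is large. This proves the first assertion. As $\cE\le\cE_0$, it also proves the second assertion for $K<256$.

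For $K\ge256$, use prior (a) and draw $z$ uniformly from $[K]^N$. For each $i$, with probability at least $1-2Ke^{-cn}\ge0.99$, all $K$ completions of $z_{-i}$ lie in $\cZ$. The labels are independent, so the mutual information satisfies
\[
I(z;A)\le\sum_iI(z_i;A\mid z_{-i})\le N(C\cE_0+0.01\log K)\le0.1N\log K
\]
when $\cE_0\le c\log K$. A $d$-ball of radius $N/2$ contains at most $K^K2^NK^{N/2}\le K^{3N/4}$ labelings. By Fano's inequality, any estimator $\tilde z$ has
\[
P\{d(z,\tilde z)\le N/2\}\le\frac{I(z;A)+\log2}{(N/4)\log K}\le\frac12 .
\]
Hence $R^*\ge1/4-0.01-K^2e^{-cnJ}\ge1/5$. \qed

\subsection*{Proof of Theorem \ref{threshold}}

Up to constants, the first condition in \eqref{cond} says that $\cE_0\ge C\log K$. By \eqref{three}, the second says that $\cE\to\infty$. Since $(\log K)^2/n=O(1)$, sufficiency follows from Theorem \ref{upper}. Necessity follows from the two assertions of Theorem \ref{lower}. \qed

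\subsection*{Proof of Theorem \ref{mle}}

Let $\hat p$ be an average of $\nu$ independent Bernoulli variables, not necessarily identically distributed, and let $p=E\hat p$. The Chernoff--Hoeffding bound gives $P\{\nu D(\hat p\|p)\ge t\}\le2e^{-t}$. Integrating, and using $h\le D/2$, we get
\begin{equation}\label{klmgf}
Ee^{\nu h(\hat p,p)}\le Ee^{\nu D(\hat p\|p)/2}\le3 .
\end{equation}

(i) Fix $z$. Let $n_{ql}$ be the number of node pairs in block $(q,l)$ under $z$. Let $\hat\pi_z$ be the array of block edge frequencies and $\bar\pi_z$ its mean. Write $P^{(m)}_{ij}$ for the true edge probabilities. Then
\[
\exp\{l(A;z)-l(A;\bar z,\pi)\}=e^{X}\Lambda,\qquad X=\sum_m\sum_{q\le l}n_{ql}D(\hat\pi^{(m)}_{z,ql}\|\bar\pi^{(m)}_{z,ql}),
\]
where $\Lambda$ is the likelihood ratio of $(z,\bar\pi_z)$ to $(\bar z,\pi)$. By \eqref{klmgf}, $Ee^{X/2}\le3^{MK^2}$. Also
\[
E\Lambda^{1/2}\le e^{-\mathcal H},\qquad \mathcal H=\sum_m\sum_{i<j}h(P^{(m)}_{ij},\bar\pi^{(m)}_{z,z_iz_j}).
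\]
A column of size $G$ contributes $G-1$ to $N_e(z)$ and contains $\lfloor G/2\rfloor$ disjoint pairs. So there are at least $N_e(z)/2$ disjoint pairs $\{i,i'\}$ with $z_i=z_{i'}$ and $\bar z_i\ne\bar z_{i'}$. For such a pair and $j\notin\{i,i'\}$,
\[
h(P^{(m)}_{ij},P^{(m)}_{i'j})\le2h(P^{(m)}_{ij},\bar\pi^{(m)}_{z,z_iz_j})+2h(P^{(m)}_{i'j},\bar\pi^{(m)}_{z,z_{i'}z_j}).
\]
The left side sums over $j$ and $m$ to at least $J/2$, since deleting $i$ and $i'$ leaves at least half of each community. When we also sum over the pairs, each term of $\mathcal H$ is used at most twice. Hence $\mathcal H\ge N_e(z)J/16$. The Markov and Cauchy--Schwarz inequalities give
\[
P\{l(A;z)\ge l(A;\bar z,\pi)\}\le E(e^X\Lambda)^{1/4}\le3^{MK^2/2}e^{-N_e(z)J/32}.
\]
The MLE satisfies the inequality on the left. A union bound over at most $K^N$ labelings proves (i).

(ii) Let $L_m$ be the number of edges in layer $m$. We use $-u\le(1-u)\log(1-u)\le-u+u^2$ for $u\in[0,1]$, and $0\le k\log k\le k(k-1)$ for integers $k\ge0$. For every $z$ whose classes both have at least $N/4$ nodes, these give
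\[
l(A;z)=\Sigma(z)-(1+2\log N)\sum_mL_m+\zeta(z),\qquad
\Sigma(z)=\sum_m\sum_{i<j}A^{(m)}_{ij}\log\frac{N^2}{n_{z_iz_j}},
\]
where $0\le\zeta(z)\le\sum_m\{L_m(L_m-1)+CL_m^2/N^2\}$. This bound does not depend on $z$, and its mean is $O(L^2/M+L/N^2)=o(L)$.

Let $z^\circ$ split each true community into equal halves. Asymptotically, half of the edges lie in a block with $N^2/4$ pairs, and half lie in blocks with $N^2/8$ pairs. Thus $\Sigma(z^\circ)=L(\log4+\frac12\log2)+o_P(L)$.

Now let $d(\bar z,z)\le\epsilon N$ with $\epsilon\le1/4$. The squared total degrees sum to $(4+o_P(1))L^2/N$, because $L/N\to\infty$. By the Cauchy--Schwarz inequality, at most $(2+o_P(1))\sqrt\epsilon L$ edges touch a mislabeled node, uniformly in $z$. Each of these contributes $O(1)$ to $\Sigma(z)$. Each other edge contributes at most $-\log(1/4-\epsilon^2)$. So $\Sigma(z)\le L(\log4+C\sqrt\epsilon)+o_P(L)$ uniformly, with $C$ absolute. For small $\epsilon$, with probability tending to one, $z^\circ$ has larger profile likelihood than every such $z$. \qed

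\section*{Proofs of minimax and threshold results}

\subsection*{Proof of Theorem \ref{rate}}

Theorem \ref{lower} gives $-\log R^*\le C\cE$. If $\cE\ge C\log K$, Theorem \ref{upper} gives the matching bound. Otherwise $K\le N^{1-\epsilon}$, and for large $N$ the last term in Theorem \ref{upper} is at most $N^{-\epsilon/2}\le e^{-\epsilon\cE/(2C)}$. The formula for $\cE$ is \eqref{three}. \qed

\subsection*{Proof of Theorem \ref{sharp}}

\subsubsection*{Lower bound}

Assume the hypotheses of (ii). We use \eqref{assouad} with $f=\lceil n/J\rceil$, so that all communities have size $(1+o(1))n$ and $f/n\ge1/J$.

Give every layer the matrix $\rho I$, where $\rho=J/\{M(\lfloor n\rfloor-f)\}=o(1)$. Since $h(\rho,0)\ge\rho/2$, the separation is at least $J$. The degree is $(1+o(1))J$. Suppose that $z$ and $z'$ differ at node $i$. Restricting the sum in \eqref{assouad} to graphs in which $i$ is isolated shows that it is at least
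\[
(1-\rho)^{M(\lceil n\rceil+f)}=e^{-(1+o(1))J}.
\]
Hence $R^*\ge e^{-(1+o(1))J}$.

Next suppose that $x\ge\epsilon J$ along a subsequence, for some $\epsilon>0$. Fix a small $\gamma>0$. On $\lfloor M/2\rfloor$ layers use the construction above, with separation $(1-\gamma)J$. On the other layers use prior (a) of Lemma \ref{priors}, with separation $\gamma J$. The total separation is at least $J$ and the total degree is at most $\Delta$, outside an event of probability $K^2e^{-cn\gamma J}=o(e^{-2J})$. The divergence from the second set of layers is at most $C(\gamma J)^2/x$, which is at most $\gamma J/2$ if $\gamma\le\epsilon/(2C)$. For product laws, the sum of minima in \eqref{assouad} is at least the product of the sums for the two factors. Therefore
\[
R^*\ge\exp\{-(1-\gamma/2+o(1))J\}
\]
along the subsequence. It remains to prove (i), which will also complete (ii).

\subsubsection*{Upper bound}

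Let $\eta=\max\{(x/J)^{1/2},n^{-1/4},J^{-1}\}\to0$. We keep the estimator \eqref{est}, but change the test for pairs with $d=d(y,z)\le\eta^2n$. The new test is a version of the robust tests of Birg\'e (2006).

Relabel so that $y$ and $z$ differ exactly on a set $V$ of $d$ nodes. Let $B_q$ be the set of nodes labeled $q$ by both. Let $\hat\pi^{(m)}_{qk}$ be the edge frequency in layer $m$ among the $n_{qk}\ge cn^2$ pairs joining $B_q$ and $B_k$. For $i\in V$, let $u$ and $w$ be the square roots of the Bernoulli mass functions with parameters $\hat\pi^{(m)}_{z_ik}$ and $\hat\pi^{(m)}_{y_ik}$. With the convention $0/0=1$, put
\[
\psi^{(m)}_{ik}=\frac{w+\eta u}{u+\eta w},\qquad
\Lambda(y,z)=\prod_{i\in V}\prod_{m}\prod_k\prod_{j\in B_k}\psi^{(m)}_{ik}(A^{(m)}_{ij}).
\]
Then $\Lambda(z,y)=1/\Lambda(y,z)$, and we say that $y$ beats $z$ if $\Lambda(y,z)>1$.

Let $z=\bar z$. The probability that $y$ is unbeaten is at most $E\Lambda(y,z)$. Condition on $\hat\pi$, which is independent of the entries in the product, and consider one factor $\psi$. Write $\varepsilon^{(m)}_{qk}=h(\hat\pi^{(m)}_{qk},\pi^{(m)}_{qk})$, and set
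\[
h_0=h(\pi^{(m)}_{z_ik},\pi^{(m)}_{y_ik}),\quad \hat h=\tfrac12\|u-w\|^2,\quad h_1=\varepsilon^{(m)}_{z_ik},\quad h_2=\varepsilon^{(m)}_{y_ik}.
\]
Since $\psi-1=(1-\eta)(w-u)/(u+\eta w)$, we have pointwise
\[
u^2(\psi-1)\le\frac{1-\eta}{1+\eta}\,u(w-u),\qquad |u(\psi-1)|\le|w-u|,\qquad \psi-1\le\frac1\eta .
\]
The true mass function is $(u+\xi)^2$ with $\|\xi\|^2=2h_1$, and $\langle u,w-u\rangle=-\hat h$. Expanding the square gives
\[
E(\psi\mid\hat\pi)\le1-(1-2\eta)\hat h+4\sqrt{h_1\hat h}+\frac{2h_1}\eta\le1-(1-3\eta)\hat h+\frac{6h_1}\eta .
\]
The triangle inequality for $\sqrt h$ gives $\hat h\ge(1-\eta)h_0-2(h_1+h_2)/\eta$. Hence
\[
E(\psi\mid\hat\pi)\le\exp\{-(1-4\eta)h_0+8(h_1+h_2)/\eta\}.
\]
For small $\eta$ we have $|B_k|\ge(1-\eta)N_k$. Multiplying the factors and using \eqref{sep}, we obtain
\[
E\{\Lambda(y,z)\mid\hat\pi\}\le\exp\Big\{-(1-5\eta)dJ+\frac8\eta\sum_m\sum_{q\le k}\alpha_{qk}\varepsilon^{(m)}_{qk}\Big\},
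\]
where the multiplicities satisfy $\alpha_{qk}\le2dsn$ and $\sum_{q\le k}\alpha_{qk}\le2dN$. Put $t_{qk}=8\alpha_{qk}/(\eta n_{qk})$. Then $t_{qk}\le C\eta\le1$ and $M\sum_{q\le k}t_{qk}\le Cdx/\eta$. The $\varepsilon^{(m)}_{qk}$, $q\le k$, are independent. By \eqref{klmgf} and Jensen's inequality, each contributes a factor of at most $3^{t_{qk}}$ to the mean. Therefore
\[
E\Lambda(y,z)\le e^{-\gamma d},\qquad \gamma=(1-5\eta)J-Cx/\eta=(1-o(1))J .
\]
By Lemma \ref{tournament}, candidates within distance $\eta^2n$ contribute at most $8Ke^{-\gamma}$ to the risk.

For the other candidates we use Lemma \ref{pair} and \eqref{dW}, noting that $\cE=J$ here. Since $\eta\ge1/J$ and $\eta^2n\ge\sqrt n$, the probability that one of them is unbeaten is eventually at most
\[
\sum_{d>\eta^2n}\Big(\frac{eNK}{d}\Big)^de^{-cJd}\le\sum_{d>\sqrt n}\big(eK^2J^2e^{-cJ}\big)^d\le e^{-J}.
\]
Thus $R^*\le8Ke^{-\gamma}+e^{-J}=e^{-(1+o(1))J}$. \qed

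\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Avrachenkov, K., Dreveton, M. and Leskel\"a, L. (2020). Community recovery in non-binary and temporal stochastic block models. arXiv:2008.04790.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. \emph{J. ACM} 60.

Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42.

Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}.

Chen, S., Liu, S. and Ma, Z. (2022). Global and individualized community detection in inhomogeneous multilayer networks. \emph{Ann. Statist.} 50.

Choi, D. S., Wolfe, P. J. and Airoldi, E. M. (2012). Stochastic blockmodels with a growing number of classes. \emph{Biometrika} 99.

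Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}. arXiv:1601.05557.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.

Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. \emph{IEEE Trans. Inform. Theory} 70.

Giraud, C. and Verzelen, N. (2018). Partial recovery bounds for clustering with the relaxed $K$-means. \emph{Math. Stat. Learn.} 1.

Han, Q., Xu, K. S. and Airoldi, E. M. (2015). Consistent estimation of dynamic and multi-layer block models. \emph{ICML}.

Lei, J., Chen, K. and Lynch, B. (2020). Consistent community detection in multi-layer network data. \emph{Biometrika} 107.

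Lei, J. and Lin, K. Z. (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118.

Lei, J., Zhang, A. R. and Zhu, Z. (2024). Computational and statistical thresholds in multi-layer stochastic block models. \emph{Ann. Statist.} 52. Results quoted from the preprint arXiv:2311.07773.

Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. \emph{Ann. Statist.} 50.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.

Paul, S. and Chen, Y. (2016). Consistent community detection in multi-relational data through restricted multi-layer stochastic blockmodel. \emph{Electron. J. Stat.} 10, 3807--3870. Preprint arXiv:1506.02699.

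Paul, S. and Chen, Y. (2020). Spectral and matrix factorization methods for consistent community detection in multi-layer networks. \emph{Ann. Statist.} 48.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.

Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. \emph{IEEE Trans. Inform. Theory} 70.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. \emph{Proc. Natl. Acad. Sci. USA} 117.

Xu, M., Jog, V. and Loh, P.-L. (2020). Optimal rates for community estimation in the weighted stochastic block model. \emph{Ann. Statist.} 48.

Yun, S.-Y. and Proutiere, A. (2016). Optimal cluster recovery in the labeled stochastic block model. \emph{NeurIPS}.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. \emph{Ann. Statist.} 44.

\endgroup
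\end{document}
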